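# Sharp Convergence Orders and Divergence of the EIM-POD-Greedy Method with Multiple POD Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how the worst-case algebraic order of the EIM-POD-Greedy method of Li and Wang depends on the number $m$ of POD modes per iteration. The time grid is fixed, the POD and the error are taken in $L^2$, and the target functions are continuous with Kolmogorov widths $O(n^{-\alpha})$ in the uniform norm. The smallest error among the first $n$ iterations is then $O(n^{m/2-\alpha})$. It is $O(n^{1/2-\alpha+s(m-1)/(2m)})$ if the ratio of the $m$-th to the first POD eigenvalue is at least of order $n^{-s}$. Neither estimate involves Lebesgue constants. For $\alpha>1/2$ and at least $m$ time levels, we construct families attaining the first bound up to a power of $\log n$ and, when $0\le s<m$, the second up to a constant. In particular, for $1/2<\alpha<m/2$ the error can tend to infinity on a family for which the single-mode method reaches every tolerance.

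**Keywords:** empirical interpolation method, POD-Greedy method, lower bound, entropy number, Kolmogorov width, Hadamard matrix

**MSC codes:** 41A05, 41A46, 41A65, 65D15

## 1. Introduction

Reduced basis methods for parametric PDEs are fast when the coefficients depend affinely on functions of the parameter. The Empirical Interpolation Method (EIM) [2] supplies such approximations by choosing basis functions and interpolation points greedily. For time-dependent coefficients, Li and Wang [12] merged the EIM with the POD-Greedy method [8, 9]. Each iteration of their EIM-POD-Greedy method finds the worst interpolated trajectory, computes $m$ modes of the Proper Orthogonal Decomposition (POD) of its residual, and assigns an interpolation point to each mode. A larger $m$ reduces the number of searches over the parameter set needed for a basis of given size.

Error estimates for the EIM usually pass through the Lebesgue constants $\Lambda_n$, see [13] for Kolmogorov widths and [10] for entropy numbers. For the EIM-POD-Greedy method in a Hilbert space $V$, Theorem 4.1 of [12] bounds the error $\hat\sigma_n$ by

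$$\hat\sigma_n\le C(1+\Lambda_{n-1})\Big(\prod_{i=1}^n(1+\Lambda_{i-1})\theta_i^{-1/2}\Big)^{1/n}\sqrt n\,\varepsilon_{mn}({\rm co}(\mathcal F))_V,\tag{1.1}$$

where $\mathcal F$ is the set of snapshots and $\theta_i$ is the ratio of the $m$-th to the first POD eigenvalue. Both $\Lambda_i$ and $\theta_i$ are known only after the computation, and the ratios reported in [12] fall below $10^{-3}$. Thus (1.1) leaves open whether modes with small eigenvalues are merely wasted or can damage the interpolant.

We shall show that each of them can cost half an order of convergence. Let $V=L^2$, and let $\mathcal F$ consist of continuous functions with widths $O(n^{-\alpha})$, or entropy numbers $\varepsilon_n({\rm co}(\mathcal F))=O(n^{-\alpha-1/2})$, in the uniform norm. If $\theta_n\gtrsim n^{-s}$, then

$$\min_{i\le n}\hat\sigma_i\lesssim n^{-\alpha+\frac12+\frac{m-1}{2}\min\{\frac sm,1\}},\tag{1.2}$$

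and the bound $n^{m/2-\alpha}$ holds with no condition on $\theta_n$. Our main result, Theorem 4.1, is that the exponent in (1.2) is optimal for all $m\ge2$, $s\ge0$ and $\alpha>1/2$, provided there are at least $m$ time levels. A single family attains (1.2) at every iteration, up to a constant if $s<m$ and up to $(\log n)^{(m-1)/2}$ if $s\ge m$. Hence no algebraic decay of the widths is fast enough for every $m$. We also show that the total power two of the Lebesgue constants in (1.1) cannot be lowered while the entropy is measured in $V$.

The upper bound compares a product of pivots with a determinant. This device goes back to Wilkinson [15], and we combine it with the volume argument of Li and Siegel [11]. Gilles [7] recently used pivot products to obtain convergence rates for pivoted QR and LU, see also [4] for earlier bounds involving growth factors. In [7] every pivot is nearly maximal, whereas here only one basis function in $m$ is tied to the current error. For $m=1$, our example loses half an order by the same mechanism as the example of DeVore, Petrova and Wojtaszczyk [5] for greedy algorithms in Banach spaces. The new ingredient is a construction in which the other $m-1$ modes keep magnifying the residuals of trajectories that have not yet been selected.

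Section 2 recalls the algorithm. In Section 3, we prove the upper bounds and examine the role of the Lebesgue constants. Section 4 contains the matching examples.

## 2. EIM-POD-Greedy Method

Let $\Omega$ be a compact metric space with a Borel probability measure of full support, e.g., a closed interval or a finite grid. Every point of $\Omega$ is a candidate for interpolation. Let $V=L^2(\Omega)$, with inner product $\langle\bullet,\bullet\rangle$ and norm $\|\bullet\|\le\|\bullet\|_\infty$.

Fix $T>0$ and $J\ge1$, and put $\tau=T/J$, $t_j=j\tau$. For $v=(v^0,\dots,v^J)\in V_T:=V^{J+1}$, define

$$\|v\|_{V_T}^2=\tau\sum_{j=0}^J\|v^j\|^2,\qquad C_v(w)=\tau\sum_{j=0}^J\langle v^j,w\rangle v^j.$$

Operators on functions act on trajectories snapshot by snapshot. The targets form a compact set $\mathcal F_T=\{a_\mu:\mu\in\mathcal P\}\subset C(\Omega)^{J+1}$. We write $\mathcal F=\{a_\mu(t_j):\mu\in\mathcal P,\ 0\le j\le J\}$ and denote its closed symmetric convex hull by ${\rm co}(\mathcal F)$.

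### 2.1. The Algorithm

Let $I_N$ be the interpolation onto ${\rm span}\{q_1,\dots,q_N\}$ at the points $x_1,\dots,x_N$, with $I_0=0$.

**Algorithm 2.1** (EIM-POD-Greedy method [12]). Set $\Pi_0=0$. For $n=1,2,\dots$:

1. Choose $\mu_n$ maximizing $\|a_\mu-\Pi_{n-1}a_\mu\|_{V_T}$. Put $r_n=a_{\mu_n}-\Pi_{n-1}a_{\mu_n}$ and $\hat\sigma_n=\|r_n\|_{V_T}$. Stop if $\hat\sigma_n=0$.
2. Compute the $m$ largest eigenvalues $\lambda_n^1\ge\dots\ge\lambda_n^m$ of $C_{r_n}$ with orthonormal eigenvectors $f_n^k$. Discard modes with eigenvalue zero.
3. Process the remaining modes in order. If $\nu-1$ points have been chosen so far, put $r_n^k=f_n^k-I_{\nu-1}f_n^k$, choose $x_\nu$ maximizing $|r_n^k|$, and set $q_\nu=r_n^k/r_n^k(x_\nu)$.
4. Put $\Pi_n=I_{N_n}$, where $N_n\le mn$ is the current number of points.

We set $\theta_n=\lambda_n^m/\lambda_n^1$ and let $\Lambda_n$ be the norm of $\Pi_n$ on ${\rm span}\,\mathcal F\subset V$.

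### 2.2. Properties of the EIM-POD-Greedy Method

By construction,

$$q_\nu(x_\nu)=\|q_\nu\|_\infty=1,\qquad q_\nu(x_{\nu'})=0\quad\text{for }\nu'<\nu.\tag{2.1}$$

For any system satisfying (2.1), interpolation truncates finite expansions:

$$I_N\sum_\nu c_\nu q_\nu=\sum_{\nu\le N}c_\nu q_\nu.\tag{2.2}$$

The operator $C_{r_n}$ has trace $\hat\sigma_n^2$ and rank at most $J+1$, so

$$\hat\sigma_n^2\le(J+1)\lambda_n^1.\tag{2.3}$$

The next lemma uses the snapshot combinations from Section 2.3 of [12].

**Lemma 2.1.** *Suppose $q_\nu$ is produced by the mode $f_i^k$. Then there are $v_\nu\in{\rm co}(\mathcal F)$ and $c_\nu\in\mathbb R$ such that*

$$v_\nu-c_\nu q_\nu\in{\rm span}\{q_1,\dots,q_{\nu-1}\},\qquad |c_\nu|\ge\sqrt{\lambda_i^k/(T+\tau)}.$$

*Proof.* The modes of iteration $i$ are combinations of the snapshots of $r_i$. They are therefore continuous and vanish at all points of earlier iterations. By (2.1) and induction on $k$, we have $r_i^k\in f_i^k+{\rm span}\{f_i^1,\dots,f_i^{k-1}\}$. Orthonormality gives

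$$|r_i^k(x_\nu)|\ge\|r_i^k\|\ge1,$$

which also shows that Step 3 is well defined.

Put $\xi_j=\tau\langle r_i(t_j),f_i^k\rangle$. Then $\sum_j\xi_jr_i(t_j)=\lambda_i^kf_i^k$, and the Cauchy–Schwarz inequality gives $\sum_j|\xi_j|\le\sqrt{(T+\tau)\lambda_i^k}$. The claim follows with

$$v_\nu=\frac{\sum_j\xi_ja_{\mu_i}(t_j)}{\sum_j|\xi_j|},\qquad c_\nu=\frac{\lambda_i^k\,r_i^k(x_\nu)}{\sum_j|\xi_j|}.\qquad\square$$

## 3. Convergence Estimate without Lebesgue Constants

From now on, the constants in $\lesssim$ and $\eqsim$ are independent of the iteration indices.

### 3.1. Entropy Numbers, Widths and Convergence Analysis

For a set $K$ in a normed space $X$, let $\varepsilon_n(K)_X$ be the infimum of the radii for which $2^n$ balls cover $K$. Let $d_n(K)_X$ be the infimum of $\sup_{v\in K}{\rm dist}(v,Y)$ over subspaces $Y$ of dimension at most $n$. We abbreviate

$$\varepsilon_n=\varepsilon_n({\rm co}(\mathcal F))_{C(\Omega)},\qquad d_n=d_n(\mathcal F)_{C(\Omega)},\qquad \omega_n=\min\Big\{\sqrt n\,\varepsilon_n,\ \Big(\prod_{j=1}^nd_{\lfloor j/2\rfloor}\Big)^{1/n}\Big\}.$$

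**Lemma 3.1.** *Let $S$ be a set of $l\ge1$ among the $N=N_n$ modes used in the first $n$ iterations. Then*

$$\Big(\prod_{(i,k)\in S}\lambda_i^k\Big)^{\frac1{2l}}\le\sqrt{2\pi{\rm e}(T+\tau)}\;N^{\frac N{2l}}\,\omega_l.$$

*Proof.* Form an $N\times N$ matrix whose $\nu$-th column lists the values at $x_1,\dots,x_N$ of $v_\nu$ if the $\nu$-th mode is in $S$, and of $q_\nu$ otherwise. By Lemma 2.1 and (2.1), its determinant is the product of the $c_\nu$ over $S$. Let $W$ be the $N\times l$ submatrix belonging to $S$. The other columns have Euclidean norm at most $\sqrt N$, so the Hadamard–Fischer inequality gives

$$\prod_{(i,k)\in S}\sqrt{\lambda_i^k/(T+\tau)}\le N^{\frac{N-l}2}\det(W^\top W)^{\frac12}.$$

It remains to prove that $\det(W^\top W)^{1/(2l)}\le\sqrt{2\pi{\rm e}N}\,\omega_l$.

For the entropy numbers we argue as in Lemma 2.1 of [11]. The symmetric convex hull of the columns of $W$ has $l$-dimensional volume $2^l\det(W^\top W)^{1/2}/l!$. For every $\varepsilon>\varepsilon_l$, it is covered by $2^l$ Euclidean balls of radius $\sqrt N\varepsilon$. The unit ball of $\mathbb R^l$ has volume at most $(2\pi{\rm e}/l)^{l/2}$, and $l!\le l^l$. Hence

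$$\det(W^\top W)^{\frac1{2l}}\le\sqrt{2\pi{\rm e}Nl}\,\varepsilon_l.$$

For the widths, let $\varsigma_1\ge\dots\ge\varsigma_l$ be the singular values of $W$. Approximating the $v_\nu$ from a space of dimension $k$ shows that $\sum_{j>k}\varsigma_j^2\le Nl\,d_k^2$. Taking $k=\lfloor j/2\rfloor$ gives $\varsigma_j^2\le 2Nl\,d_{\lfloor j/2\rfloor}^2/j$. We multiply these inequalities and use $l^l/l!\le{\rm e}^l$. $\square$

**Theorem 3.2.** *Let $\Theta_n=(\theta_1\cdots\theta_n)^{1/n}$ and $C_0=(J+1)\sqrt{2\pi{\rm e}\tau}$. Until Algorithm 2.1 stops, it holds that*

$$\Big(\prod_{i=1}^n\hat\sigma_i\Big)^{\frac1n}\le C_0\min\Big\{(mn)^{\frac m2}\omega_n,\ \Theta_n^{-\frac{m-1}{2m}}(mn)^{\frac12}\omega_{mn}\Big\},$$

*where the second term is omitted if $\Theta_n=0$.*

*Proof.* For the first bound, apply Lemma 3.1 to the $n$ leading modes and use (2.3). If $\Theta_n>0$, then $N_n=mn$. Apply the lemma to all modes, and use $\prod_k\lambda_i^k\ge\theta_i^{m-1}(\lambda_i^1)^m$ together with (2.3). $\square$

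Either hypothesis of the next corollary implies $\omega_n\lesssim n^{-\alpha}$.

**Corollary 3.3.** *Let $\alpha>0$, and assume $d_n\lesssim n^{-\alpha}$ or $\varepsilon_n\lesssim n^{-\alpha-1/2}$. Then $\min_{i\le n}\hat\sigma_i\lesssim n^{m/2-\alpha}$. If in addition $\theta_n\gtrsim n^{-s}$ for some $s\ge0$, then (1.2) holds.*

The minimum decides when the algorithm meets a prescribed tolerance. For the last iterate, the identity $({\rm id}-\Pi_{n-1})({\rm id}-\Pi_{i-1})={\rm id}-\Pi_{n-1}$, valid for $i\le n$, gives

$$\hat\sigma_n\le(1+\Lambda_{n-1})\min_{i\le n}\hat\sigma_i.$$

The dependence of the order on $m$ disappears if Step 2 also discards all modes with $\lambda_n^k<\theta\lambda_n^1$ for a fixed $\theta\in(0,1]$. A relative threshold of this kind is used in [14] for a projection method. Lemmas 2.1 and 3.1 remain valid for this variant, and taking all retained modes gives

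$$\min_{i\le n}\hat\sigma_i\le C_0\,\theta^{-1/2}\sqrt{N_n}\,\omega_{N_n}.\tag{3.1}$$

### 3.2. Role of the Lebesgue Constants

Corollary 3.3 differs from (1.1) in measuring $\mathcal F$ in the uniform norm and in bounding the best iterate. Both changes are needed to remove the Lebesgue constants. Below, a *hat* is a continuous piecewise linear function with a single peak of height one.

**Proposition 3.4.** *Let $m=1$, $\Omega=[0,1]$ and $n\ge3$.*

1. *With $M=2^{n/2}$, there are a finite family and $h>0$ such that*
$$\varepsilon_n({\rm co}(\mathcal F))_V\lesssim h,\qquad\max_{i<n}\Lambda_i\le1+M\sqrt n,\qquad\min_{i\le n}\hat\sigma_i\eqsim Mh,\qquad\hat\sigma_n\eqsim M^2h.$$
2. *There is a finite family with $\varepsilon_n\le2^{1-n}$ and $\hat\sigma_n\eqsim n^{-1/2}$.*

*Proof.* We use trajectories constant in time, so the POD mode is the normalized residual. Take hats $\phi_0,\dots,\phi_{n-1}$ with non-overlapping supports and put $q_i=\phi_i+\frac12\phi_0$.

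(1) For small $h$, let $\|\phi_0\|=2Mh$ and $\|\phi_i\|=h$ for $i\ge1$. Set

$$\mathcal F=\{q_1,\ q_2-q_1,\ \dots,\ q_{n-1}-q_{n-2},\ M\phi_{n-1}\}.$$

At iteration $i<n$, the $i$-th element has residual $q_i$, of norm $h\sqrt{1+M^2}$. All other residuals have norm at most $Mh$. Thus $q_i$ and the peak of $\phi_i$ are selected. At iteration $n$, the last element has residual $-\frac M2\phi_0$, of norm $M^2h$.

The formula $\Pi_iv=\sum_{j\le i}v(x_j)q_j$ gives the bound on $\Lambda_i$. Finally, ${\rm co}(\mathcal F)$ lies within $\sqrt2h$ of a two-dimensional disc of radius $2Mh$. This disc is covered by $M^2=2^n$ balls of radius $O(h)$.

(2) Let $\delta=2^{-n}$, $\|\phi_0\|=\dots=\|\phi_{n-2}\|=h\eqsim n^{-1/2}$ and $\|\phi_{n-1}\|=\delta h/4$. Set

$$\mathcal F=\{\delta\phi_1,\dots,\delta\phi_{n-2},\ \delta q_{n-1},\ \phi_{n-1}\}.$$

Then $\varepsilon_n\le2^{-n}+\delta$. The first $n-2$ elements are selected in some order, followed by $\delta q_{n-1}$. The residual of $\phi_{n-1}$ is then $-\frac12\phi_0$. $\square$

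By the first part, no estimate $\hat\sigma_n\le Cn^C(1+\max_{i<n}\Lambda_i)^p\varepsilon_n({\rm co}(\mathcal F))_V$ holds for all families with $p<2$.

## 4. Sharpness and Divergence

In this section $\Omega=\mathcal P=[0,1]$, with Lebesgue measure on $\Omega$. Put

$$\rho_n=\min\Big\{n^{s/m},\frac n{\log(n+1)}\Big\}\ge1,\qquad\pi_n=n^{\frac12-\alpha}\rho_n^{\frac{m-1}2}.$$

**Theorem 4.1.** *Let $1\le m\le J+1$, $\alpha>1/2$ and $s\ge0$, with $s=0$ if $m=1$. There is a family with each $a_\mu(t_j)(x)$ continuous in $(\mu,x)$ such that*

$$d_n\lesssim n^{-\alpha},\qquad\varepsilon_n\lesssim n^{-\alpha-\frac12},$$

*all choices in Algorithm 2.1 are unique up to the signs of the modes, and*

$$\theta_n\eqsim n^{-s},\qquad\hat\sigma_n\eqsim\pi_n\qquad\text{for all }n\ge1.$$

We first describe the mechanism. Call a mode *secondary* if it is not the leading mode of its iteration. If $R$ secondary modes are built from the columns of a Hadamard matrix, then subtracting the interpolant magnifies an $R$-dimensional space by a factor of order $\sqrt R$. A batch of $R$ iterations supplies enough secondary modes for $m-1$ such stages in series. They turn $R$ small targets into large residuals. These targets are selected in later iterations, whose secondary modes prepare further targets in the same way.

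For $R$ to grow with $n$, some iterations must have a large residual without using up a prepared target. We obtain one such iteration in every $O(\log n)$ from a coefficient that grows geometrically along the leading modes, as in Wilkinson's example for partial pivoting. This is the source of the logarithm in $\rho_n$.

### 4.1. Rounds and Batches

Partition the positive integers into consecutive *rounds* $\{A,\dots,Z\}$, where

$$Z-A=2\lceil2m\log A\rceil+15.$$

The first round is $\{1,\dots,16\}$. In every round, $Z-A$ is odd, $Z\eqsim A$, and

$$(2/3)^{Z-A}\le A^{-m}.\tag{4.1}$$

We call $Z$ the *closing* iteration of the round and its other elements *regular*.

Let $n(1)<n(2)<\cdots$ list the regular iterations outside the first round. Then $n(i)-i$ equals $15$ plus the number of rounds completed before $n(i)$. Since a round has length $\eqsim\log(A+1)$,

$$n(i)\eqsim i,\qquad16\le n(i)-i\eqsim i/\log(i+1).$$

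Partition the positive integers a second time into consecutive *batches* $\{i_0,\dots,i_0+R-1\}$. Here $R$ is the largest power of two not exceeding $\min\{16\rho_{i_0},\,n(i_0)-i_0\}$. For every $i$ in the batch,

$$i<n(i_0),\qquad i\eqsim n(i)\eqsim i_0,\qquad16\le R\eqsim\rho_i\eqsim\rho_{n(i)}.\tag{4.2}$$

Iteration $n$ will produce the basis functions with indices $(n-1)m+k$, $1\le k\le m$. The index with $k=1$ is *leading* and the others are *secondary*.

For each batch, split the $(m-1)R$ secondary indices of the iterations $i_0,\dots,i_0+R-1$ into consecutive groups $X_1,\dots,X_{m-1}$ of size $R$. Let $X_m$ consist of the leading indices of $n(i_0),\dots,n(i_0+R-1)$. By (4.2), every index in $X_k$ is smaller than every index in $X_{k+1}$. Groups belonging to different batches are disjoint.

### 4.2. Interpolation Basis

Let $0<\kappa\le\frac12$ and $0<\gamma\le\frac1{16m}$, to be fixed later. Implied constants in Sections 4.2 and 4.3 do not depend on them.

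For $\nu\ge1$, let $\phi_\nu$ be a hat on $[\kappa2^{-\nu},\kappa2^{1-\nu}]$, and let $x_\nu$ be its peak. Let $\psi_1,\dots,\psi_m$ be hats on $m$ equal subintervals of $[\frac12,1]$. For a finite combination $v$ of all these hats, $\|v\|_\infty$ is the largest modulus of a coefficient. We denote the Euclidean norm of the coefficients by $\|v\|_{\ell^2}$. We also write

$$\hat\phi_n=\phi_{(n-1)m+1},\qquad\hat q_n=q_{(n-1)m+1},\qquad\psi_{(\nu)}=\psi_k\ \text{ if }\nu\equiv k\ ({\rm mod}\ m).$$

*Secondary basis functions.* Fix a batch. Let $H$ be the Sylvester–Hadamard matrix of order $R/4$, and let $G=\frac12H\otimes{\rm Id}_4$. Then

$$G^\top G=\tfrac R{16}\,{\rm Id},\qquad|G_{jj'}|\le\tfrac12,\qquad G_{jj'}=0\ \text{ unless }j\equiv j'\ ({\rm mod}\ 4).$$

Let $E_k$ be the linear map sending the unit vector $e_j\in\mathbb R^R$ to $\phi_\nu$, where $\nu$ is the $j$-th element of $X_k$. For this $\nu$ and $k<m$, define

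$$q_\nu=E_ke_j-E_{k+1}Ge_j+\gamma\psi_{(\nu)}.\tag{4.3}$$

*Magnification.* For $n=n(i_0+j-1)$ with $1\le j\le R$, put $\xi_k=G^{k-m}e_j$ and $h_n=E_1\xi_1$. The Euclidean norm of $\xi_k$ is $(16/R)^{(m-k)/2}\le1$. In particular,

$$\|h_n\|_{\ell^2}\lesssim\rho_n^{-\frac{m-1}2}.\tag{4.4}$$

Let $y_n$ be the combination of the $q_\nu$, $\nu\in X_1\cup\dots\cup X_{m-1}$, with coefficient vector $\xi_k$ on $X_k$. Each $\xi_k$ with $k<m$ has $\ell^1$ norm at most $4$. Since $G\xi_k=\xi_{k+1}$, the sum telescopes:

$$y_n=h_n-\hat\phi_n+z_n,\qquad z_n\in{\rm span}\{\psi_2,\dots,\psi_m\},\quad\|z_n\|_\infty\le4m\gamma.$$

By (4.2), $y_n$ involves only basis functions of iterations before $n$.

For regular $n$ in the first round, put $h_n=\hat\phi_n$ and $y_n=z_n=0$. For closing $n$, put $h_n=y_n=z_n=0$. Then (4.4) holds for all $n$.

*Leading basis functions.* For $n$ in the round $\{A,\dots,Z\}$, define

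$$u_n=\tfrac12\psi_1+(2/3)^{Z-n}\hat\phi_Z,\qquad w_n=h_n+u_n,\qquad\hat q_n=w_n-y_n.\tag{4.5}$$

Thus $\hat q_n=\hat\phi_n+u_n-z_n$ for regular $n$, and $\hat q_Z=\hat\phi_Z+\frac12\psi_1$.

Every $q_\nu$ is now defined. It contains $\phi_\nu$ with coefficient one and no $\phi_{\nu'}$ with $\nu'<\nu$. All its other coefficients have modulus less than one. Hence (2.1) holds, and $x_\nu$ is the only maximizer of $|q_\nu|$.

Let $Q_i={\rm id}-I_{m(i-1)}$ for this system. By (2.2), $Q_i$ deletes the basis functions of iterations $1,\dots,i-1$ from an expansion. Since $w_l=\hat q_l+y_l$,

$$Q_lw_l=\hat q_l,\qquad Q_iw_l=0\quad\text{for }i>l.\tag{4.6}$$

### 4.3. Target Functions

The term $u_n$ in $w_n$ is not small, so we cancel it by taking differences. Put $b_1=w_1$. For $n>1$ in the round $\{A,\dots,Z\}$, put

$$b_n=\begin{cases}w_A-w_{A'},&n=A,\\ w_n-w_{n-1},&n=A+1,\ A+2,\\ w_n-w_{n-1}-\frac34w_{n-2}+\frac34w_{n'},&A+3\le n\le Z.\end{cases}\tag{4.7}$$

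Here $A'$ is the first element of the preceding round, and $n'$ is the smallest element of the current round with $n'\equiv n-3\pmod4$.

**Lemma 4.2.** *For every $n$,*

$$\|b_n\|_{\ell^2}\lesssim\rho_n^{-\frac{m-1}2},\qquad Q_nb_n=\hat q_n,\qquad Q_ib_n=0\quad(i>n).$$

*For $i<n$, we have $\|Q_ib_n\|_\infty\le1$ and $Q_ib_n=\beta_{n,i}\psi_1+z+v$, where*

$$\beta_{n,i}=\begin{cases}\frac12,&n=A\text{ and }A'<i<A,\\-\frac38,&n\ge A+3\text{ and }n'<i\le n-2,\\0,&\text{otherwise}.\end{cases}$$

*Moreover, for a constant $c>0$:*

- *$z\in{\rm span}\{\psi_2,\dots,\psi_m\}$ satisfies $\|z\|_\infty\le16m\gamma$, and $z=0$ if $i<cn$;*
- *$v$ is a combination of hats $\phi_\nu$ with $\nu\ge cn$.*

*Proof.* Every index $l$ occurring in (4.7) satisfies $l\eqsim n$, so (4.4) bounds the contribution of the $h_l$ to $b_n$. In the contribution of the $u_l$, the multiples of $\psi_1$ cancel. In the third case of (4.7), the first three terms give $\hat\phi_Z$ the coefficient

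$$(2/3)^{Z-n}\big(1-\tfrac23-\tfrac34\cdot\tfrac49\big)=0.\tag{4.8}$$

All remaining multiples of closing hats come from indices among the first four of a round. They are $O(n^{-m})$ by (4.1). This proves the norm bound. The two identities follow from (4.6).

Now let $i<n$. Only the terms with $l\ge i$ survive in $Q_ib_n$, and for them

$$Q_iw_l=u_l+h_l-I_{m(i-1)}y_l.$$

Write $h_l-I_{m(i-1)}y_l=h_{l,i}+z_{l,i}$, where $h_{l,i}$ collects the hats $\phi_\nu$ and $z_{l,i}$ collects $\psi_2,\dots,\psi_m$.

If $y_l=0$, then $z_{l,i}=0$, and $h_{l,i}$ is $\hat\phi_l$ for regular $l$ and zero for closing $l$. Otherwise $l=n(i_0+j-1)$ for some batch, and $I_{m(i-1)}y_l$ is an initial segment of the sum defining $y_l$. Hence $\|z_{l,i}\|_\infty\le4m\gamma$, and $z_{l,i}=0$ for $i\le i_0$. Telescoping the initial segment gives

$$h_{l,i}=E_k({\rm Id}-P)\xi_k+E_{k+1}GP\xi_k$$

for some $k<m$ and a coordinate projection $P$. Both coefficient vectors have Euclidean norm at most one, so $\|h_{l,i}\|_\infty\le1$. They are supported at positions congruent to $j$ modulo $4$. Since $i_0\eqsim n$, the assertions about $z$ and $v$ follow.

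The coefficient of $\psi_1$ in $Q_ib_n$ is half the sum of the coefficients in (4.7) with $l\ge i$. This is the stated $\beta_{n,i}$.

It remains to bound the coefficients of $v$. The $h_{l,i}$ contain no closing hat, and we claim that no hat occurs in two of them. This needs checking only for indices $l$ attached to the same batch. Their positions $j$ are incongruent modulo $4$: the numbers $n,n-1,n-2,n'$ are pairwise incongruent, and the positions of $A$ and $A'$ differ by the odd number of regular iterations in a round.

The closing hats come only from the $u_l$. If $n=A$, the two terms involve different closing hats. Otherwise, by (4.8), the coefficient of $\hat\phi_Z$ is one of

$$(2/3)^{Z-n},\qquad\tfrac13(2/3)^{Z-n},\qquad0,\qquad\tfrac34(2/3)^{Z-n'}.$$

Thus all coefficients of $Q_ib_n$ have modulus at most one. $\square$

### 4.4. Widths and Entropy Numbers

We use three published results.

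- **Garnaev–Gluskin [6].** The Euclidean unit ball of $\mathbb R^M$ has $k$-width at most $C\sqrt{\log({\rm e}M/k)/k}$ in the maximum norm, for $1\le k\le M$.
- **Carl [3]** (see also Lemma 2.2 of [11]). For a compact set in a Banach space and $\beta>0$, widths $O(n^{-\beta})$ imply entropy numbers $O(n^{-\beta})$.
- **Ball–Pajor [1].** If a sequence in a Hilbert space has norms $O(n^{-\beta})$ with $\beta>0$, then its symmetric convex hull has entropy numbers $O(n^{-\beta-1/2})$.

**Lemma 4.3.** *Let $\alpha>1/2$ and $K=\{v_n:n\ge1\}\subset c_0$. Suppose $v_n$ is supported on the first $O(n)$ coordinates and $\|v_n\|_{\ell^2}\lesssim n^{1/2-\alpha}$. Then*

$$d_n(K)_{c_0}\lesssim n^{-\alpha},\qquad\varepsilon_n({\rm co}(K))_{c_0}\lesssim n^{-\alpha-\frac12}.$$

*Proof.* Let $2\beta=\alpha-\frac12$, let $D={\rm diag}(\nu^{-\beta})_{\nu\ge1}$, and let $B$ be the unit ball of $\ell^2$. To approximate $DB$, keep the first $n$ coordinates and spend $\lfloor n(j+1)^{-2}\rfloor$ dimensions on the block $(2^jn,2^{j+1}n]$, $j\ge0$. The total dimension is at most $3n$. By [6], the error on block $j$ is

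$$\lesssim(2^jn)^{-\beta}(j+1)^{3/2}n^{-1/2}.$$

This is also true when the block receives no dimension, since then $j+1>\sqrt n$. Hence $d_n(DB)_{c_0}\lesssim n^{-\beta-1/2}$, and [3] gives the same bound for $\varepsilon_n(DB)_{c_0}$.

The assumptions imply $\|D^{-1}v_n\|_{\ell^2}\lesssim n^{-\beta}$. All but $n$ elements of $K$ therefore lie in $Cn^{-\beta}DB$, so $d_{2n}(K)_{c_0}\lesssim n^{-2\beta-1/2}$. Composing coverings and using [1], we obtain

$$\varepsilon_{2n}({\rm co}(K))_{c_0}\le\varepsilon_n({\rm co}(D^{-1}K))_{\ell^2}\,\varepsilon_n(DB)_{c_0}\lesssim n^{-2\beta-1}.\qquad\square$$

### 4.5. Proof of Theorem 4.1

*Step 1: the family.* Define amplitudes in each round by

$$p_1=1,\qquad p_A=\tfrac34\pi_{A'}\quad(A>1),\qquad p_n=\pi_A\quad(A<n\le Z).$$

Then $p_n\eqsim\pi_n$. Checking the two nonzero cases in Lemma 4.2 gives

$$p_n|\beta_{n,i}|\le\tfrac38p_i\qquad(i<n).\tag{4.9}$$

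Let $Y_n={\rm span}\{q_{(n-1)m+1},\dots,q_{nm}\}$. On $[\frac12,1]$, these functions equal $\frac12\psi_1-z_n,\gamma\psi_2,\dots,\gamma\psi_m$. So the coordinates of $v\in Y_n$ in this basis are $O(\|v\|)$. Each basis function has uniform norm one and $\ell^2$ norm $O(\sqrt{\rho_n})$, by (4.2), (4.3) and (4.5). Hence

$$\|v\|\eqsim\|v\|_\infty,\qquad\|v\|_{\ell^2}\lesssim\sqrt{\rho_n}\,\|v\|_\infty\qquad(v\in Y_n),\tag{4.10}$$

with constants depending on $\gamma$.

Orthogonalize this basis of $Y_n$ in $V$ by the Gram–Schmidt process. For $2\le k\le m$, let $g_n^k$ be the positive multiple of the $k$-th resulting function with

$$\|g_n^k\|_\infty=\eta^{k-1}n^{-s/2}p_n,$$

where $0<\eta<1$ is fixed below. Set

$$a_{1/n}=(p_nb_n,\ g_n^2,\dots,g_n^m,\ 0,\dots,0),\qquad a_0=0,$$

and let $a_\mu$ be affine in $\mu$ on each interval $[\frac1{n+1},\frac1n]$. By Lemma 4.2,

$$Q_na_{1/n}=(p_n\hat q_n,\ g_n^2,\dots,g_n^m,\ 0,\dots,0),\qquad Q_ia_{1/n}=0\quad(i>n).\tag{4.11}$$

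Also $Q_ig_n^k=g_n^k$ for $i\le n$.

*Step 2: the greedy criterion.* Let $i<n$, and decompose $Q_ib_n$ as in Lemma 4.2. If $z\ne0$, then $i\eqsim n$, so $p_n\|z\|\lesssim\gamma p_i$. Since $\|v\|\le(2\kappa2^{-cn})^{1/2}$ and $p_n/p_i$ grows at most polynomially in $n$, we have $p_n\|v\|\lesssim\sqrt\kappa\,p_i$. Finally, $n^{-s/2}p_n\lesssim n^{1/2-\alpha}\lesssim p_i$. Together with (4.9), these bounds give

$$\tau^{-1/2}\|Q_ia_{1/n}\|_{V_T}\le p_i\Big(\tfrac38\|\psi_1\|+C(\gamma+\sqrt\kappa+\eta)\Big),$$

with $C$ independent of $\gamma,\kappa,\eta$. On the other hand,

$$\tau^{-1/2}\|Q_ia_{1/i}\|_{V_T}\ge p_i\|\hat q_i\|\ge\tfrac12p_i\|\psi_1\|.$$

Fix $\gamma$ and $\kappa$, and then $\eta$, so that $C(\gamma+\sqrt\kappa+\eta)<\frac18\|\psi_1\|$. By (4.10), we can also take $\eta$ so small that

$$\|p_n\hat q_n\|>\|g_n^2\|>\dots>\|g_n^m\|>0\qquad\text{for all }n.\tag{4.12}$$

In view of (4.11) and the convexity of the norm, $\mu=1/i$ is the unique maximizer of $\|Q_ia_\mu\|_{V_T}$ on $[0,1]$.

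*Step 3: the run of the algorithm.* Suppose the first $n-1$ iterations have produced the functions $q_\nu$ and points $x_\nu$ of Section 4.2. By Step 2, iteration $n$ selects $\mu_n=1/n$, with residual (4.11). Its nonzero snapshots are orthogonal and satisfy (4.12). After normalization they are therefore the POD modes, in this order.

The $k$-th mode is a combination of $q_{(n-1)m+1},\dots,q_{(n-1)m+k}$ with nonzero last coefficient. By (2.2), $r_n^k$ is a nonzero multiple of $q_{(n-1)m+k}$, whose modulus is maximal only at $x_{(n-1)m+k}$. This completes the induction. From (4.10) and (4.11), we obtain $\hat\sigma_n\eqsim p_n\eqsim\pi_n$ and $\theta_n\eqsim n^{-s}$.

*Step 4: the size of the family.* Lemma 4.2, (4.10) and $\rho_n^m\le n^s$ give

$$\|p_nb_n\|_{\ell^2}\lesssim n^{\frac12-\alpha},\qquad\|g_n^k\|_{\ell^2}\lesssim n^{\frac12-\alpha}\rho_n^{\frac m2}n^{-\frac s2}\le n^{\frac12-\alpha}.$$

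In particular, $a_{1/n}\to0$ uniformly, which gives continuity in $(\mu,x)$. By (4.2), the snapshots of $a_{1/n}$ involve only $\psi_1,\dots,\psi_m$ and hats $\phi_\nu$ with $\nu\lesssim n$. The hats define an isometric embedding of $c_0$ into $C[0,1]$, and the affine extension in $\mu$ does not enlarge ${\rm co}(\mathcal F)$. Lemma 4.3, applied to the snapshots of $a_1,a_{1/2},\dots$ listed in order, yields the bounds on $d_n$ and $\varepsilon_n$. $\square$

### 4.6. Consequences

Taking $s=m$ in Theorem 4.1 and applying Corollary 3.3 with fewer modes gives the following separation.

**Corollary 4.4.** *Let $2\le m\le J+1$ and $1/2<\alpha<m/2$. There is a continuous family with $d_n\lesssim n^{-\alpha}$ on which Algorithm 2.1 with $m$ modes satisfies*

$$\hat\sigma_n\eqsim\frac{n^{m/2-\alpha}}{(\log(n+1))^{(m-1)/2}}\longrightarrow\infty.$$

*On the same family, the algorithm with $m'<2\alpha$ modes reaches every positive tolerance. If $\alpha>(m-1)/2$, this includes every $m'<m$.*

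The experiments in [12] select $\mu_n$ by the norm $(\tau\sum_j\|v^j\|_\infty^2)^{1/2}$ and use the Hilbert structure only for the POD. This choice does not restore convergence.

**Proposition 4.5.** *Under the assumptions of Theorem 4.1, let Step 1 of Algorithm 2.1 use the norm $(\tau\sum_j\|v^j\|_\infty^2)^{1/2}$. Then the theorem holds with $\hat\sigma_n\eqsim\min\{1,\pi_n\}$, whether the error is measured in this norm or in $V_T$.*

*Proof.* The sequence $\pi_n$ is eventually monotone, so there are strictly decreasing amplitudes $p_n\eqsim\min\{1,\pi_n\}$. Use them in Step 1 of Section 4.5, and choose $\eta$ so that (4.12) holds. For $i<n$, Lemma 4.2 gives

$$\|p_nQ_ib_n\|_\infty\le p_n<p_i=\|p_i\hat q_i\|_\infty,$$

and $\|g_n^k\|_\infty<\|g_i^k\|_\infty$ by definition. These inequalities replace Step 2. Steps 3 and 4 apply as before, since $p_n\lesssim\pi_n$. By (4.10), the selected residual has size $\eqsim p_n$ in both norms, and the $V_T$ norm is the smaller of the two. $\square$

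For $s<m$ we have $\rho_n\eqsim n^{s/m}$, so Theorem 4.1 matches (1.2) up to a constant. For $m\ge2$ and $s\ge m$, a gap of $(\log n)^{(m-1)/2}$ remains, and we do not know whether widths $O(n^{-m/2})$ force the algorithm to reach every tolerance. For Algorithm 2.1 as stated, (3.1) shows that a fixed relative eigenvalue threshold restores the single-mode order $n^{1/2-\alpha}$ for the best iterate, whatever the value of $m$.
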